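# Limit laws and domains of attraction for weighted $L_2$ functionals of the quantile process of an arbitrary distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $v_n$ be the empirical quantile process of an i.i.d. sample from $F$. Let $w$ be a positive continuous weight on $(0,1)$, regularly varying with non-negative index at both ends. We assume nothing about $F$ except that $\int v_n^2w$ is finite. Suppose that $\int\varphi v_n^2w$, centred and divided by a common norming sequence, converges in law for every continuous $\varphi$ on $[0,1]$. We prove that the limit is a sum of independent terms of three kinds: an integral of $|B|^p$, with $B$ a Brownian bridge and $1\le p\le2$; Poisson functionals, which arise only from regularly varying tails; and terms with all moments finite, which are normal if and only if an infinitesimality condition holds. For each limit in which the latter terms are normal we find the exact domain of attraction, and for $w\equiv1$ we show that each such limit occurs. For the single statistic $\int v_n^2w$ we give a necessary and sufficient condition for shift tightness under any norming.

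*Keywords:* domains of attraction; quantile process; regular variation; tests of fit; weighted Wasserstein distance

## 1. Introduction

Take independent observations $X_1,X_2,\dots$ with distribution function $F$ and quantile function $Q=F^{-1}$. Write $F_n^{-1}$ for the quantile function of the first $n$ observations and $v_n=\sqrt n(F_n^{-1}-Q)$ for the quantile process. We study
$$T_n(\varphi)=\int_0^1\varphi(t)v_n^2(t)w(t)\,dt,\qquad\varphi\in C[0,1].\tag{1.1}$$
Thus $T_n(1)$ is $n$ times the squared weighted Wasserstein distance between the empirical and the true distribution. Except in Proposition 5.2, we assume:

**(W)** $w$ is positive and continuous on $(0,1)$; $w(t)$ and $w(1-t)$ are regularly varying at $0$ with indices $\beta_0,\beta_1\ge0$; and $\int_0^1Q^2w<\infty$.

The last requirement only says that $T_n(1)$ is finite.

### 1.1. The possible limits

Del Barrio, Giné and Utzet (2005), hereafter DGU, considered distributions with a differentiable density $f$, positive on an interval, satisfying the condition of Csörgő and Révész (1978),
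$$\sup_{0<t<1}t(1-t)\,|f'(Q(t))|/f^2(Q(t))<\infty.\tag{1.2}$$
Put $\eta(s,t)=(s\wedge t-st)Q'(s)Q'(t)$ and let $B$ be a Brownian bridge. Under further end-point conditions they found four regimes.

*Case 1.* If $\int\eta(t,t)w(t)\,dt<\infty$, then $T_n(1)$ converges in law to $\int B^2Q'^2w$.

*Case 2.* If only $\iint\eta^2(s,t)w(s)w(t)\,ds\,dt<\infty$, the same is true after centring.

*Case 3.* If $w\equiv1$, the double integral diverges and $f(Q)$ varies regularly with index one, the limit is normal.

*Case 4.* If $w\equiv1$ and that index exceeds one, the limit is a functional of a Poisson process.

The first three cases form their Theorem 4.6 and the fourth is their Theorem 4.7. These are sufficient conditions within a class of smooth distributions. We ask what can happen for an arbitrary $F$, and which distributions lead to a given limit.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. For $\beta/2<\gamma\le(1+\beta)/2$, set
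$$\Theta_{\gamma,\beta}=\frac1{1+\beta}\Big(\Gamma_1^{-\gamma}-\frac{1+\beta}{1+\beta-\gamma}\Big)^2+\int_1^\infty\big(\Gamma_{\lceil y\rceil}^{-\gamma}-y^{-\gamma}\big)^2y^\beta\,dy.$$
Our main result, Theorem 4.1, shows that if $T_n(\varphi)$ has a limit law for every $\varphi$, after centring and division by constants $a_n$, then up to a shift this limit is
$$\int_0^1\varphi\,\big(|B|^p-\mathrm E|B|^p\big)\,d\nu+\sum_{i=0,1}\varphi(i)\big(V_i+c_i\Theta_i\big).\tag{1.3}$$
Here $B,V_0,V_1,\Theta_0,\Theta_1$ are independent. The three kinds of term come from three parts of the sample.

*Central quantiles* give the integral. The exponent $p\in[1,2]$ and the measure $\nu$ describe the increments of $Q$ in mean square.

*Intermediate quantiles* give centred variables $V_i$ with all moments finite. They are normal, possibly degenerate, exactly when no dyadic band of intermediate quantiles contributes on the scale $a_n$.

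*Extremes* give $\Theta_i$, distributed as $\Theta_{\gamma_i,\beta_i}$. This term is present only if the corresponding tail of $F$ is regularly varying.

When the $V_i$ are normal, the theorem gives necessary and sufficient conditions for convergence to (1.3). For $w\equiv1$, all parameter values that it allows do occur (Proposition 5.3). In particular, every $p\in[1,2]$ occurs, and central, normal and Poisson terms can appear together. For $w\equiv1$, Case 4 also turns out to need no density at all when the tail index is less than $4$, and this threshold is sharp.

Two limitations should be stated. The converse statements use convergence for all $\varphi$; for $T_n(1)$ alone we obtain the sufficient conditions, a tightness criterion and a description of subsequential limits. Also, non-normal $V_i$ do occur, and we do not classify their laws.

Samworth and Johnson (2005) studied the same four regimes under conditions on the hazard function. Bobkov and Ledoux (2019) give a thorough account of rates for the expected distance. Beare and Kaji (2026) characterize weak convergence of $v_n$ in $L_1$. The exponent $p=1$ is familiar from discrete laws and disconnected supports (Sommerfeld and Munk 2018; Hundrieser *et al.* 2022). Integrals of $|B|^p$ appear in Berthet and Fort (2019), where $F$ is smooth and $p$ comes from the cost function. Here the cost is quadratic and $p$ comes from $F$, rather as in Smirnov's (1949) theorem on a single central order statistic. For a survey see del Barrio *et al.* (2025).

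Our proof does not linearize $Q$. It uses monotonicity and the mixing properties of order statistics on dyadic blocks. The plan of first describing subsequential limits, with the extremes separated from the rest, is modelled on the treatment of sums by Csörgő, Haeusler and Mason (1988). Section 2 contains the block estimates and Section 3 the subsequential limits. Section 4 shows that convergence of the whole sequence forces power laws.

### 1.2. Tests of fit

For $w\equiv1$, $T_n(1)$ is the leading part of the Wasserstein statistic for fit to a location–scale family (del Barrio *et al.* 1999). Section 5 specializes the main theorem, constructs distributions attracted to the new limits, and transfers the results to this statistic when $a_n$ tends to infinity and varies regularly with index less than one.

## 2. Reduction to a sum over dyadic blocks, and the size of the fluctuations

We may take $F_n^{-1}=Q\circ U_n$, where $U_n(t)=U_{(\lceil nt\rceil)}$ and the $U_{(j)}$ are uniform order statistics. Put $u_n(t)=\sqrt n(U_n(t)-t)$ and $d(t)=t\wedge(1-t)$. Let
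$$Q_0=Q,\qquad w_0=w,\qquad Q_1(t)=-Q(1-t),\qquad w_1(t)=w(1-t).$$
Statements about an end-point are proved at $0$, with the index dropped; reflection gives them at $1$. We write $\|\cdot\|_m$ for the $L_m(\Pr)$ norm and count constants as normal variables. Potter's bounds and Karamata's theorem are used as in Bingham, Goldie and Teugels (1987).

Let $t_k=2^{k-1}$ for $k\le0$ and $t_k=1-2^{-k-1}$ for $k\ge0$. The block $I_k=[t_k,t_{k+1}]$ has length $\tau_k$, and $\tau_k\le d\le2\tau_k$ on it. By (W), $w$ varies by a bounded factor over three consecutive blocks. With $h_{n,k}=(\tau_k/n)^{1/2}$, define
$$e_{n,k}=n\int_{I_k}\big(Q(t+h_{n,k})-Q(t-h_{n,k})\big)^2w(t)\,dt$$
if $n\tau_k\ge4$, and $e_{n,k}=0$ otherwise. Set
$$\bar e_{n,k}=e_{n,k-1}+e_{n,k}+e_{n,k+1},\qquad s_n^2=\sum_ke_{n,k}^2.$$
For the extremes, and $K\ge2$, put
$$W(t)=\int_0^tw,\qquad H(t)=\int_0^t(Q(t)-Q(s))w(s)\,ds,\qquad M_n=\frac{H(1/n)}{W(1/n)},$$
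$$D_n(K)=Q(K/n)-Q(1/(Kn)),\qquad\Delta_n^0(K)=w(1/n)D_n(K)\big(D_n(K)+M_n\big).$$
Define $\Delta_n^1$ likewise from $(Q_1,w_1)$, and let $\Delta_n=\Delta_n^0+\Delta_n^1$. Note that
$$0\le H(t)-H(s)\le W(t)(Q(t)-Q(s)),\qquad s<t.\tag{2.1}$$
Finally, let
$$\tilde v_n(t)=v_n(t)\,1\{|U_n(t)-t|\le d(t)/8\},\qquad S_n(A)=\int_A(\tilde v_n^2-\mathrm E\tilde v_n^2)\,w.$$

**Lemma 2.1.** (i) *If $ns\ge1$, then $\|\sup_{s\le t<1}|U_n(t)/t-1|\|_m\le C_m(ns)^{-1/2}$.*

(ii) *$U_n$ is a Markov process. For $1/n\le s<t\le1-1/n$, the maximal correlation between its past up to $s$ and its future from $t$ is at most $2\{s(1-t)/(t(1-s))\}^{1/2}$.*

*Proof.* The sequence $(n+1)U_{(j)}/j$ is a reverse martingale, and the beta law gives $\|(n+1)U_{(j)}/j-1\|_m\le C_mj^{-1/2}$. Doob's inequality proves (i).

The Markov property is classical. For $i\le j$, the maximal correlation of $U_{(i)}$ and $U_{(j)}$ equals $\{i(n+1-j)/(j(n+1-i))\}^{1/2}$ (Székely and Móri 1985). The Markov property extends this bound to the past and the future. □

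In particular, for all $m$ and $N\ge1$,
$$\Pr\{\tilde v_n\ne v_n\text{ somewhere on }[N/n,1-N/n]\}\le C_mN^{-m}.\tag{2.2}$$

**Lemma 2.2.** (i) *If $n\tau_k\ge16$ and $|\theta(t)|\le\min(xh_{n,k},\tau_k/4)$ on $I_k$, then*
$$n\int_{I_k}\big(Q(t+\theta(t))-Q(t)\big)^2w(t)\,dt\le C(x+x^2)\bar e_{n,k}.$$
(ii) *If $n\tau_k\ge4$, then*
$$C^{-1}w(t_k)\big(Q(t_{k+1})-Q(t_k)\big)^2\le e_{n,k}\le C(n\tau_k)^{1/2}\Delta_{1/\tau_k}(3).$$
*If also $n\tau_k\le K$, then $e_{n,k}\le C_K\Delta_n(3K)$.*

*Proof.* (i) Let $g$ agree with $Q$ on the $\tau_k/4$-neighbourhood of $I_k$ and be extended by its boundary values. Put $\omega(h)=\int_{\mathbb R}(g(t+h)-g(t-h))^2dt$. Cutting an increment into $m$ non-negative increments gives
$$m\,\omega(h)\le\omega(mh)\le m^2\omega(h),$$
so $\omega(xh)\le4(x+x^2)\omega(h)$ for all $x>0$. The expression to be bounded is at most $Cnw(t_k)\omega(xh_{n,k})$, while $nw(t_k)\omega(h_{n,k}/2)\le C\bar e_{n,k}$.

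(ii) Let $h=h_{n,k}$ and let $O$ be the oscillation of $Q$ on the $\tau_k/2$-neighbourhood of $I_k$. The integral of $Q(t+h)-Q(t-h)$ over $I_k$ lies between $h(Q(t_{k+1})-Q(t_k))$ and $2hO$. Cauchy–Schwarz gives the lower bound. Since the integrand is at most $O$, we also have $e_{n,k}\le C(n\tau_k)^{1/2}w(t_k)O^2$, which gives both upper bounds. □

By Lemma 2.1(i), $\sup_{I_k}|U_n(t)-t|/h_{n,k}$ has uniformly bounded moments. Hence
$$\Big\|\int_{I_k}\tilde v_n^2w\Big\|_m\le C_m\bar e_{n,k},\qquad n\tau_k\ge16.\tag{2.3}$$

**Lemma 2.3.** *For the blocks contained in $[1/n,1-1/n]$, let $Y_{n,k}$ be centred functions of $U_n|_{I_k}$ with $\|Y_{n,k}\|_m\le C_my_{n,k}$ for every $m$. Then*
$$\Big\|\sum_kY_{n,k}\Big\|_m\le C_m'\Big(\sum_ky_{n,k}^2\Big)^{1/2}.$$
*If $\sum_ky_{n,k}^2=O(1)$, $\max_ky_{n,k}\to0$ and the variance of the sum tends to $\sigma^2$, then the sum converges in law to $N(0,\sigma^2)$.*

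*Proof.* We use martingale approximation in the manner of Gordin (1969). Let $\mathcal F_l=\sigma(U_n(t):t\le t_{l+1})$, taken trivial before the first block. Let $\xi_l$ be the martingale differences of the sum with respect to $\mathcal F_l$.

Lemma 2.1(ii) and interpolation between $L_2$ and $L_{2m}$ give $\|\mathrm E(Y_{n,k}\mid\mathcal F_l)\|_m\le C\theta^{k-l}y_{n,k}$ for $k\ge l$, with $\theta=\theta_m<1$. Therefore
$$\|\xi_l\|_m\le C\sum_{k\ge l}\theta^{k-l}y_{n,k}.$$
Burkholder's, Minkowski's and Young's inequalities give the moment bound.

By the Markov property, $\xi_l$ is itself a function of $U_n|_{I_l}$. Another use of Lemma 2.1(ii) gives
$$\operatorname{var}\sum_l\xi_l^2\le C\sum_l\|\xi_l\|_4^4\le C\sum_ky_{n,k}^4\to0.$$
Thus $\sum_l\xi_l^2\to\sigma^2$ in probability and $\mathrm E\max_l\xi_l^4\to0$. The martingale central limit theorem applies (Hall and Heyde 1980, Theorem 3.2). □

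**Proposition 2.4.** *Along any sequence of values of $n$, and for any $a_n>0$, there are constants $b_n$ making $(T_n(1)-b_n)/a_n$ tight if and only if*
$$s_n+\Delta_n(K)=O(a_n)\quad\text{for every }K.\tag{T}$$

*Proof.* Sufficiency will follow from Proposition 3.2. For necessity, let $U_n'$ be a conditionally independent copy of $U_n$ given some $\sigma$-field. Let $T,T'$ be the two values of $T_n(1)$. They have the same law, so $(T-T')/a_n$ is tight. We make three choices of the $\sigma$-field. In the first two, $K\ge2$ is an integer, and the events used have probabilities bounded away from zero because $(nU_{(j)})_j\to(\Gamma_j)_j$ in law.

First resample only $U_{(K+2)}$. On $\{nU_{(K+2)}<1/K,\ K<nU'_{(K+2)}<K+1\}$, monotonicity gives $T-T'\ge C^{-1}w(1/n)D_n^2(K)$. Hence $w(1/n)D_n^2(K)=O(a_n)$ for every $K$.

Next resample only $U_{(1)}$, and write $x=Q(U_{(1)})$, $x'=Q(U'_{(1)})$. On $\{K<nU_{(1)}<2K,\ 1/(2K)<nU'_{(1)}<1/K\}$,
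$$\frac{T-T'}{nW(1/n)}=(x-x')\big(x+x'-2Q(1/n)+2M_n\big)\ge2D_n(K)M_n-D_n^2(2K).$$
Since $nW(1/n)\sim w(1/n)/(1+\beta)$, we obtain $\Delta_n(K)=O(a_n)$.

Finally, consider the triples $I_{k-1}\cup I_k\cup I_{k+1}$ with $n\tau_k\ge K$ and $k$ in one residue class modulo $3$. Resample their interiors given everything else. If $A_k,A_k'$ are their contributions, then $T-T'=\sum_k(A_k-A_k')$, with conditionally independent symmetric summands. The Paley–Zygmund inequality for random signs shows that $\sum_k(A_k-A_k')^2/a_n^2$ is tight.

For one choice of sign,
$$n\int_{I_k}(Q(t\pm h_{n,k})-Q(t))^2w\ge e_{n,k}/4.$$
Fix $\epsilon>0$. Let $G_k$ be the event that $\pm(U_n(t)-t)\ge h_{n,k}$ on $I_k$, with this sign, and that $|U_n'(t)-t|\le\epsilon h_{n,k}$ on the triple.

Given the end values, the order statistics in a triple are an affine image of those of an independent uniform sample. Consequently, as $n\tau_k\to\infty$, the two standardized paths are asymptotically independent Brownian bridges added to a common linear function. The end values of that function are Gaussian, with covariance in a compact set of non-singular matrices. The support theorem for the bridge gives $\Pr(G_k)\ge p_\epsilon>0$ once $K=K_\epsilon$ is large.

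By Lemma 2.2(i), on $G_k$,
$$|A_k-A_k'|\ge z_k:=\Big(e_{n,k}/4-C\epsilon\sum_{|j-k|\le2}e_{n,j}\Big)_+.$$
With probability at least $p_\epsilon/2$ we have $\sum z_k^21_{G_k}\ge(p_\epsilon/2)\sum z_k^2$. Thus $\sum z_k^2=O(a_n^2)$ in each residue class. The blocks with $n\tau_k<K_\epsilon$ are controlled by Lemma 2.2(ii). The triangle inequality in $\ell_2$ now gives $s_n/4\le5C\epsilon s_n+O(a_n)$, and it suffices to take $\epsilon$ small. □

## 3. Convergence in law along subsequences

The following deterministic lemma replaces the Taylor expansion of $Q$. It starts from a double-integral formula of the kind used by Bobkov and Ledoux (2019).

**Lemma 3.1.** *Let $g_n$ be non-decreasing functions on an open interval $O$, and let $\epsilon_n\downarrow0$. Suppose that $\int_J(g_n(t+\epsilon_n)-g_n(t))^2dt$ is bounded for each compact $J\subset O$. Along a subsequence there is a Radon measure $\pi$ on $O\times[0,\infty)$ such that*
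$$\int\psi_n(t)\big(g_n(t+\epsilon_nx_n(t))-g_n(t)\big)^2dt\to\int\psi(s)(|x(s)|-z)_+\,\pi(ds,dz)$$
*whenever $\psi_n\to\psi$ and $x_n\to x$ locally uniformly, $\psi$ and $x$ are continuous, and the $\psi_n$ vanish outside a fixed compact set.*

*Proof.* Let $\pi_n$ be the image of $\epsilon_n\,dg_n(s)\,dg_n(u)$ under $(s,u)\mapsto(s,|s-u|/\epsilon_n)$. The squared increment is the $dg_n\otimes dg_n$ measure of the pairs $(s,u)$ lying between $t$ and $t+\epsilon_nx_n(t)$.

Fix such a pair and integrate in $t$. Only values $t=s+O(\epsilon_n)$ contribute. So the integral is
$$\epsilon_n\{\psi(s)(|x(s)|-z)_++o(1)\},\qquad z=|s-u|/\epsilon_n,$$
uniformly, and it vanishes for $(s,z)$ outside a fixed compact set.

By Minkowski's inequality, the hypothesis also holds with $m\epsilon_n$ in place of $\epsilon_n$. Taking $x_n\equiv m$ shows that the $\pi_n$ are locally bounded. Any vague limit $\pi$ has the required property. □

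For constant $x$, denote the limiting measure by
$$\Lambda_x(ds)=\int_z(|x|-z)_+\,\pi(ds,dz).$$
Convexity and Minkowski's inequality give
$$m\Lambda_x\le\Lambda_{mx}\le m^2\Lambda_x,\qquad m\in\mathbb N.\tag{3.1}$$

Our centring constants are
$$b_n(\varphi)=\int_{1/n}^{1-1/n}\varphi\,\mathrm E\tilde v_n^2\,w+n\int_0^{1/n}\varphi\,(Q(1/n)-Q)^2w+n\int_{1-1/n}^1\varphi\,(Q-Q(1-1/n))^2w.$$
At the end-point $0$, put
$$\kappa_n=(w(1/n)/a_n)^{1/2},\qquad q_n(y)=\kappa_n\big(Q(y/n)-Q(1/n)\big),\qquad\mu_n=\kappa_nM_n.$$
Under (T), the monotone functions $q_n$ and $\mu_nq_n$ are locally bounded on $(0,\infty)$. Along a subsequence they converge, at continuity points, to functions $q$ and $\ell$, and $\mu_n\to\mu\in[0,\infty]$. If $\mu<\infty$, then $\ell=\mu q$. If $\mu=\infty$, then $q=0$. Set
$$\zeta(y)=\big(q(\Gamma_{\lceil y\rceil})-q(y)\big)^2y^\beta,\qquad\tilde\zeta(y)=\zeta(y)1\{|\Gamma_{\lceil y\rceil}-y|\le y/8\},$$
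$$\Xi_0=\frac{q^2(\Gamma_1)+2\ell(\Gamma_1)}{1+\beta}+\int_1^\infty(\zeta-\mathrm E\tilde\zeta)\,dy.\tag{3.2}$$

**Proposition 3.2.** *Every sequence along which* (T) *holds has a subsequence along which, jointly for finitely many $\varphi$,*
$$\frac{T_n(\varphi)-b_n(\varphi)}{a_n}\to_d\mathcal B(\varphi)+\sum_{i=0,1}\varphi(i)(V_i+\Xi_i).\tag{3.3}$$
*The terms $\mathcal B,V_0,V_1,\Xi_0,\Xi_1$ are independent and have the following descriptions.*

(a) *For a Radon measure $\pi$ on $(0,1)\times[0,\infty)$,*
$$\mathcal B(\varphi)=\int\varphi(s)\big\{(|B(s)|-z)_+-\mathrm E(|B(s)|-z)_+\big\}\,\pi(ds,dz),$$
*an $L_2$ limit over compact sets of $s$. The measures $(n/a_n)(Q(t+x/\sqrt n)-Q(t))^2w(t)\,dt$ converge vaguely to $\Lambda_x$.*

(b) *$V_0$ is the limit, in law and in moments, of $S_n([1/(n\delta),\delta])/a_n$ as $n\to\infty$ and then $\delta\to0$ along a sequence.*

(c) *$\Xi_0$ is given by (3.2), where the integral converges in probability.*

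*With constants depending only on $w$ and the bounds in* (T), *we have $\|\mathcal B(\varphi)\|_2\le C\sup|\varphi|$ and, for all $m$ and $N\ge1$,*
$$\|V_0\|_m+\Big\|\int_N^\infty(\tilde\zeta-\mathrm E\tilde\zeta)\Big\|_m\le C_m,\qquad\int_1^N\mathrm E\tilde\zeta\le C\log(2N),\tag{3.4}$$
$$\Pr\{\zeta\ne\tilde\zeta\text{ somewhere on }(N,\infty)\}\le C_mN^{-m}.\tag{3.5}$$

*Proof.* Apply Lemma 3.1 to $g_n=(n/a_n)^{1/2}Q$ and $\epsilon_n=n^{-1/2}$, absorbing $w$ into $\pi$. Its hypothesis follows from (T) and Lemma 2.2(i). Extract $q,\ell,\mu$ at both ends.

Extract further so that $e_{n,k}/a_n$ and $e_{n,\pm(\lfloor\log_2n\rfloor-j)}/a_n$ converge for all fixed $k,j$. Their limits are square summable by Fatou's lemma. Hence
$$\lim_{\delta\to0}\ \sup_{\delta'<\delta}\ \limsup_n\ a_n^{-2}{\sum}'\bar e_{n,k}^2=0,\tag{3.6}$$
where $\sum'$ runs over the blocks meeting $[\delta',\delta]$, $[1/(n\delta),1/(n\delta')]$ or their mirror images.

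Let $\delta\to0$ along a sequence for which $\pi$ has no mass over $\delta$ or $1-\delta$. Consider the five intervals
$$(0,1/(n\delta)],\qquad[1/(n\delta^2),\delta^2],\qquad[\delta,1-\delta],$$
and the mirror images of the first two. By (2.2), outside the two extreme intervals we may replace $v_n$ by $\tilde v_n$, except on an event of probability $O(\delta)$. By (2.3), Lemma 2.3 and (3.6), the centred contributions of the four gaps vanish as $n\to\infty$ and then $\delta\to0$. By Lemma 2.1(ii), the joint characteristic function of the five contributions differs from the product of their characteristic functions by $O(\delta^{1/2})$. We can therefore treat them separately.

On the central interval, use a representation in which $u_n\to B$ uniformly, and apply Lemma 3.1. Expectations converge by (2.3). Lemma 2.3 and (3.6) allow $\delta\to0$ in $L_2$.

On the intermediate interval, replacing $\varphi$ by $\varphi(0)$ costs at most $Cs_n\sup_{t\le\delta}|\varphi(t)-\varphi(0)|$ in $L_2$. A diagonal extraction makes the remaining normalized integrals converge in law, for each $\delta$. Their limit laws are Cauchy in the quadratic Wasserstein metric by (3.6), and their moments are bounded by Lemma 2.3. This defines $V_0$.

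On the extreme interval, put $t=y/n$. The first cell, after centring and norming, is
$$\int_0^1\varphi(y/n)\big\{q_n^2(nU_{(1)})-2q_n(nU_{(1)})q_n(y)\big\}\frac{w(y/n)}{w(1/n)}\,dy.$$
Each of the two terms has constant sign in $y$, so $\varphi(y/n)$ can be replaced by $\varphi(0)$. By Karamata's theorem the limit is $\varphi(0)$ times the first term of (3.2). Bounded convergence gives $\varphi(0)\int_1^{1/\delta}(\zeta-\mathrm E\tilde\zeta)$ for the other cells.

The bounds (3.4) and (3.5) are inherited from (2.2), (2.3) and Lemma 2.3. Together with (3.6), they allow $\delta\to0$. □

We call the objects obtained along such a subsequence a *cluster*. The next lemma identifies the obstruction to normality of $V_0$.

**Lemma 3.3.** *Suppose that* (T) *holds along a sequence on which $k_n\to-\infty$, $n\tau_{k_n}\to\infty$ and $\liminf e_{n,k_n}/a_n>0$. Then some cluster has non-normal $V_0$.*

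*Proof.* Write $\tau=\tau_{k_n}$. The processes $(n/\tau)^{1/2}(U_n(\tau s)-\tau s)$ converge in law, locally uniformly on $(0,\infty)$, to a Brownian motion $B^*$. Apply Lemma 3.1 to
$$g_n(s)=(n\tau w(\tau)/a_n)^{1/2}Q(\tau s),\qquad\epsilon_n=(n\tau)^{-1/2}.$$
After absorbing the weight $s^\beta$, we obtain a measure $\pi^*$, which is non-zero by hypothesis.

Extract so that $e_{n,k_n+j}/a_n$ converges for every $j$. Repeat the preceding proof with the extra interval $[\delta\tau,\tau/\delta]$ and a gap on either side. It gives $V_0=V'+V''$ with independent summands, where $V'$ is the centred $L_2$ integral of $(|B^*(s)|-z)_+$ against $\pi^*$.

Two such integrands have non-negative covariance by Šidák's (1967) inequality. Their integral over a compact set of positive measure is non-constant, by the support theorem. Thus $V'$ is non-degenerate.

Paouris and Valettas (2018) proved that a square-integrable convex function $G$ of a Gaussian vector satisfies
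$$\Pr\{G\le\mathrm EG-x(\operatorname{var}G)^{1/2}\}\le e^{-c_*x^2},\qquad x>1,$$
with an absolute constant $c_*>0$. The part of $V'$ with $s\in[\delta,1/\delta]$ is bounded below. The remainder is an $L_2$ limit of centred convex functions of finitely many values of $B^*$, and its variance tends to zero with $\delta$. It follows that $x^{-2}\log\Pr\{V'<-x\}\to-\infty$. So $V'$ is not normal, and by Cramér's decomposition theorem neither is $V_0$. □

## 4. The limit laws and their domains of attraction

The parameters in (1.3) will be called *admissible* if, for some $\rho\in[0,1]$:

- $p=2-2\rho$, $\gamma_i=(\rho+\beta_i)/2$ and $c_i\ge0$;
- $c_0=c_1=0$ if $\rho=0$;
- $\nu=0$ and $V_0=V_1=0$ if $\rho>1/2$;
- $\nu$ is a Radon measure on $(0,1)$ with $\sum_k\tau_k^p\,\nu(I_k)^2<\infty$;
- the $V_i$ are centred and have finite moments of all orders.

The condition on $\nu$ makes the integral in (1.3) converge in $L_2$. Indeed, the maximal correlation of $B(s)$ and $B(t)$ is $O(2^{-|k-l|/2})$ for $s\in I_k$, $t\in I_l$.

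Besides (T), we need four conditions.

**(B)** For every $x>0$, vaguely on $(0,1)$,
$$\frac n{a_n}\big(Q(t+x/\sqrt n)-Q(t)\big)^2w(t)\,dt\to x^p\,\nu(dt).$$

**(E)** For $i=0,1$: if $c_i>0$, then $-Q_i$ is regularly varying at $0$ with index $-\gamma_i$ and $w_i(1/n)Q_i^2(1/n)/a_n\to c_i$. If $c_i=0$, then $\Delta_n^i(K)=o(a_n)$ for every $K$.

**(I)** $e_{n,k_n}=o(a_n)$ whenever $|k_n|\to\infty$ and $n\tau_{k_n}\to\infty$.

**(V)** $\lim_{\delta\to0}\limsup_n\big|a_n^{-2}\operatorname{var}S_n([1/(n\delta),\delta])-\sigma_0^2\big|=0$, and likewise with $\sigma_1^2$ on the mirror interval.

Conditions (I) and (V) play the roles of infinitesimality and of the truncated variance condition in the classical central limit problem.

**Theorem 4.1.** *Assume* (W), *and let $a_n>0$.*

(i) *Suppose that for every $\varphi\in C[0,1]$ there are constants $b_n'(\varphi)$ such that $(T_n(\varphi)-b_n'(\varphi))/a_n$ converges in law. Then, up to shifts, the limits are given by (1.3) with admissible parameters. Conditions* (T) *and* (B) *hold, and* (E) *holds at each end with $c_i>0$. Unless $\nu,c_0,c_1$ all vanish, $a_n$ is regularly varying with index $\rho$.*

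(ii) *In this situation, $V_0$ and $V_1$ are both normal if and only if* (I) *holds.*

(iii) *Fix admissible parameters with $V_i\sim N(0,\sigma_i^2)$. Convergence to (1.3) for every $\varphi$, with suitable centring, holds if and only if* (T), (B), (E), (I) *and* (V) *hold. In that case centring at $b_n(\varphi)$ gives (1.3) plus a constant, jointly in $\varphi$.*

The proof rests on three lemmas, in which we assume the hypothesis of (i). By Proposition 2.4, (T) holds. For each $\varphi$, all clusters give the same law in (3.3), up to a shift. Two consequences follow.

First, for $\varphi$ with compact support in $(0,1)$, the law of the centred variable $\mathcal B(\varphi)$ is the same in all clusters.

Second, take $\varphi(t)=(1-mt)_+$ and let $m\to\infty$. Then $\mathcal B(\varphi)\to0$ in $L_2$, so in all clusters the law of $V_0+\Xi_0$ is a translate of one law $L_0$. The translations are uniformly bounded. To see this, take $m=1$, and use the tightness of the left side of (3.3) and the bound on $\|\mathcal B(\varphi)\|_2$.

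**Lemma 4.2.** *There are $p\in[1,2]$ and $\nu$ such that $\Lambda_x=|x|^p\nu$ in every cluster. If $\nu\ne0$, then $a_n$ is regularly varying with index $1-p/2$.*

*Proof.* Given two clusters, disintegrate their measures $\pi$ with respect to a common measure $\lambda$ on $(0,1)$. This gives $\Lambda_x(ds)=\phi(s,|x|)\lambda(ds)$, where $\phi(s,\cdot)$ is continuous, non-decreasing and zero at $0$.

By the Cramér–Wold device, the random signed measure with density
$$\phi(s,|B(s)|)-\mathrm E\phi(s,|B(s)|)$$
has the same law for the two clusters. Dyadic differentiation and Fubini's theorem recover the law of this density at $\lambda$-almost every $s$. That law determines the continuous monotone function $\phi(s,\cdot)$ up to a constant, and the constant is fixed by $\phi(s,0)=0$. So $\Lambda_x$ is the same in all clusters, and the vague convergence in Proposition 3.2(a) holds along the whole sequence.

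Let $\varphi\ge0$ have compact support, with $\Lambda_1(\varphi)>0$. Put $r(h)=\int\varphi(t)(Q(t+h)-Q(t))^2w(t)\,dt$. Then $(n/a_n)r(x/\sqrt n)\to\Lambda_x(\varphi)$, which is continuous in $x$ and positive by (3.1). Monotonicity of $r$ gives
$$r(xh)/r(h)\to\Lambda_x(\varphi)/\Lambda_1(\varphi),\qquad h\downarrow0.$$
Hence $r$ is regularly varying and $\Lambda_x(\varphi)=x^p\Lambda_1(\varphi)$, with $p\in[1,2]$ by (3.1). Also $a_n\sim nr(n^{-1/2})/\Lambda_1(\varphi)$, so $p$ does not depend on $\varphi$. If $\Lambda_1(\varphi)=0$, then $\Lambda_x(\varphi)=0$ by (3.1). Take $\nu=\Lambda_1$. □

**Lemma 4.3.** *If $L_0$ is normal, then $q=\ell=0$ in every cluster.*

*Proof.* By Cramér's theorem, $\Xi_0$ is normal in every cluster.

Suppose that $q\ne0$. Then $\mu<\infty$, and the first term in (3.2) is bounded below. Choose $y_0<y_1$ with $q(y_1)-q(y_0)=\epsilon>0$. For large $m$, the event $\Gamma_{2m}\le y_0$ implies $\int_m^{2m}\zeta\ge\epsilon^2m$.

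By (3.4) and (3.5), with probability at least $1/2$ we have both
$$\int_{2m}^\infty(\zeta-\mathrm E\tilde\zeta)\ge-C\qquad\text{and}\qquad\Gamma_{2m+1}\le3m.$$
This event depends only on $(\Gamma_j)_{j>2m}$. On it, the conditional probability of $\Gamma_{2m}\le y_0$ is at least $(y_0/(3m))^{2m}$. Using (3.4) again,
$$\Pr\{\Xi_0\ge\epsilon^2m/2\}\ge\tfrac12\big(y_0/(3m)\big)^{2m},$$
which is impossible for a normal variable. So $q=0$ in every cluster.

Suppose now that $\ell\ne0$ in some cluster. Then $\mu=\infty$ and $\ell(\Gamma_1)$ is non-degenerate normal. In particular, $\ell$ is continuous. Along this subsequence let $n'=\lfloor n/2\rfloor$.

By Lemma 2.2 and (2.1), $s_{n'}+\Delta_{n'}(K)=O(a_n)$. If $a_{n'}/a_n\to\infty$ along a further subsequence, Proposition 3.2 would make $L_0$ degenerate. Hence $a_{n'}=O(a_n)$. Also $M_{n'}\asymp M_n$, by (2.1) and $D_n(3)=o(M_n)$.

A cluster along $n'$ therefore has, in place of $\ell$, a positive multiple of $\ell(2\,\cdot)-\ell(2)$. Thus $\ell(2\Gamma_1)$ is also normal. But $\ell(\Gamma_1)$ is distributed as the minimum of two independent copies of $\ell(2\Gamma_1)$. The two tails of such a minimum decay at different Gaussian rates, so it is not normal. □

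**Lemma 4.4.** *Suppose that no cluster has $q=\ell=0$. Then $-Q$ is regularly varying at $0$ with some index $-\gamma$, where $0<2\gamma-\beta\le1$, and $w(1/n)Q^2(1/n)/a_n\to c\in(0,\infty)$. Moreover,*
$$L_0(x,\infty)\sim\big(c/((1+\beta)x)\big)^{1/(2\gamma)},\qquad x\to\infty.\tag{4.1}$$

*Proof.* By a diagonal argument there is an integer $K$ with $\liminf\Delta_n^0(K)/a_n>0$. Write $D_n=D_n(K)$. By (T),
$$a_n\asymp w(1/n)D_n(D_n+M_n),\qquad D_n(K')=O(D_n)\ \text{ for every }K'.\tag{4.2}$$
In particular, $D_{n'}\asymp D_n$ when $n'\asymp n$. We proceed through four claims.

*Claim 1: $M_n=O(D_n)$.*

Let $\lambda\ge2$ be an integer. By (2.1) and (4.2),
$$1\ge H(1/(\lambda n))/H(1/n)\ge1-C_\lambda D_n/M_n.\tag{4.3}$$
Cauchy–Schwarz and (W) give $H(t)=O(W(t)^{1/2})=O(t^{1/3})$. Consequently $M_n/D_n$ cannot tend to infinity along a geometric progression $n=\lambda^jn_0$.

Thus some cluster has $\mu<\infty$. In that cluster, (3.2), (3.4) and $\zeta\ge\tilde\zeta$ bound $V_0+\Xi_0$ below by a square-integrable variable. Hence $L_0(-\infty,-x)\le Cx^{-2}$.

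Consider any cluster along which $M_n/D_n\to\infty$. It has $\mu=\infty$ and $\Xi_0=2\ell(\Gamma_1)/(1+\beta)$. The left-tail bound, the bound on $\|V_0\|_2$ and the boundedness of the translations imply
$$|\ell(y)|\le Cy^{-1/2},\qquad y<1,$$
with $C$ independent of the cluster. By (4.2), $|\mu_nq_n(y)|\asymp|Q(y/n)-Q(1/n)|/D_n$ along this cluster. For $\lambda\ge K$ we get
$$\limsup D_{\lambda n}/D_n\le C'\lambda^{1/2},$$
with $C'$ independent of $\lambda$ and of the cluster. On the other hand, (4.3) gives $M_{\lambda n}/M_n\to\lambda^{1+\beta}$.

Fix $\lambda$ with $\lambda^{1/2}>3C'$. By compactness there is $A$ such that
$$n\ge A,\quad M_n/D_n\ge A\quad\Longrightarrow\quad M_{\lambda n}/D_{\lambda n}\ge2M_n/D_n.$$
If $M_n/D_n$ were unbounded, iteration would make it tend to infinity along a geometric progression. This proves Claim 1.

*Claim 2: $R:=-Q$ is positive near $0$, $a_n\asymp w(1/n)R^2(1/n)$, and for some $\epsilon>0$ and all small $t<t'$,*
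$$R(t')/R(t)\le C(t/t')^\epsilon,\qquad R(t/2)\le CR(t).\tag{4.4}$$

We now have $a_n\asymp w(1/n)D_n^2$. Apply the lower bound in Lemma 2.2(ii) with $n=2^J$, and use (4.2) for the last few indices $j$. Together with (T), this gives
$$\sum_{j_0\le j\le J}a_{2^j}^2\le Ca_{2^J}^2.$$
The partial sums on the left therefore grow geometrically. For some $\epsilon_1>0$,
$$a_{2^j}\le C2^{-\epsilon_1(J-j)}a_{2^J},\qquad j_0\le j\le J.\tag{4.5}$$
Since $\beta\ge0$, Potter's bounds give $D_{2^j}\le C2^{-\epsilon_1(J-j)/4}D_{2^J}$. So $D_n\to\infty$, and summing over $j$ gives $R(1/n)\le CD_n$. Conversely, $R(1/n)\ge D_{\lfloor n/K\rfloor}\ge C^{-1}D_n$ for large $n$. Claim 2 follows.

Let $\mathcal R$ be the set of subsequential limits of the functions $y\mapsto\kappa_nR(y/n)$. Every $r\in\mathcal R$ satisfies (4.4) on $(0,\infty)$ and $r(1)\asymp1$, uniformly. Each $r$ arises from a cluster in which $q+r$ is constant and $\mu\le C$. Passing from $n$ to $\lfloor n/\lambda\rfloor$ shows that
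$$\text{for }r\in\mathcal R\text{ and }\lambda>0,\text{ some positive multiple of }r(\lambda\,\cdot)\text{ is in }\mathcal R.\tag{4.6}$$

*Claim 3: let $X$ have law $L_0$, and let $h(y)$ be the upper $y$-quantile of $Z=((1+\beta)X_+)^{1/2}$. For each $\delta\in(0,1)$ and all small $y$, uniformly in $r\in\mathcal R$,*
$$h((1+\delta)y)\le(1+\delta)r(y),\qquad h((1-\delta)y)\ge(1-\delta)r(y).\tag{4.7}$$

Realize $X$ as $V_0+\Xi_0$ plus a bounded constant. Put $N=\lceil y^{-\alpha}\rceil$, where $0<\alpha(1+\beta)<2\epsilon/3$. Outside the event $\{\Gamma_2<y^{2/3}\}$, which has probability at most $y^{4/3}$, (4.4) gives
$$\int_1^N\zeta\le N^{1+\beta}r^2(y^{2/3})=o(r^2(y)).$$
Also $r(y)\ge C^{-1}y^{-\epsilon}$. Taking $m$ large in (3.4) and (3.5) shows that $V_0$, $\int_1^N\mathrm E\tilde\zeta$ and $\int_N^\infty(\zeta-\mathrm E\tilde\zeta)$ are all $o(r^2(y))$ outside an event of probability $o(y)$.

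The first term of (3.2) equals $r^2(\Gamma_1)/(1+\beta)+O(1+r(\Gamma_1))$. Taking square roots, we find that $|Z-r(\Gamma_1)|=o(r(y))$ with probability $1-o(y)$, uniformly in $r$. Since $\Pr\{\Gamma_1\le y\}\sim y$, (4.7) follows.

*Claim 4: $\mathcal R$ consists of a single power function.*

Fix $\tau>0$ and put $f_r(x)=\int_x^{x+\tau}\log r(e^{-u})\,du$. By (4.7) and the doubling bound in (4.4),
$$\sup_{r,r'\in\mathcal R}|f_r(x)-f_{r'}(x)|\to0,\qquad x\to\infty.\tag{4.8}$$
By (4.6), each translate of $f_r$ is, up to an additive constant, another $f_{r'}$. Hence $f_r(x+s)-f_r(x)$ has a limit $g(s)$ as $x\to\infty$.

For fixed $x_0$, apply (4.8) to $f_r$ and to its translate $f_r(\cdot-x)$, adjusted by a constant. This gives
$$f_r(x_0+s)-f_r(x_0)=f_r(x+x_0+s)-f_r(x+x_0)+o(1)\to g(s).$$
So the increments of the continuous function $f_r$ do not depend on $x_0$, and $f_r$ is affine. Letting $\tau\downarrow0$ and using monotonicity yields $r(y)=\sqrt c\,y^{-\gamma}$. By (4.8), $c$ and $\gamma$ are the same for all $r$.

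Thus $\kappa_nR(y/n)\to\sqrt c\,y^{-\gamma}$ for every $y$, which proves regular variation and the asserted limit. We have $2\gamma-\beta>0$ by (4.5), and $2\gamma-\beta\le1$ because $\int Q^2w<\infty$. Finally, (4.7) gives (4.1). □

*Proof of Theorem 4.1.* We begin with a computation. If (E) holds at $0$ with $c=c_0>0$, Karamata's theorem gives, in every cluster,
$$q(y)=\sqrt c\,(1-y^{-\gamma}),\qquad\mu=\sqrt c\,\gamma/(1+\beta-\gamma).$$
Then $\|\tilde\zeta(y)\|_m\le C_my^{-1-\rho}$. Substitution in (3.2) shows that $\Xi_0=c\,\Theta_{\gamma,\beta}$ plus a fixed constant. If (E) holds with $c_0=0$, then $\Xi_0=0$.

(i) Lemma 4.2 gives (B) and the integral in (1.3). By (B) and Lemma 2.2(i),
$$\tau_k^{p/2}\nu(I_k)\le C\liminf_n\sum_{|j-k|\le2}e_{n,j}/a_n.$$
Condition (T) and Fatou's lemma give the summability condition on $\nu$.

At each end there are two possibilities. If some cluster has $q=\ell=0$, we take $c_i=0$ and use the variable $V_i$ of that cluster. Otherwise Lemma 4.4 and the computation above apply. This proves (1.3).

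If $\nu\ne0$, then $a_n$ has index $1-p/2$. If $c_i>0$, it has index $2\gamma_i-\beta_i\in(0,1]$. Call this index $\rho$, and take $\rho=0$ if $\nu,c_0,c_1$ all vanish. When $\rho>1/2$ we have $\nu=0$. Moreover, Lemma 2.2(ii), (T) and Potter's bounds give, for some $\epsilon>0$,
$$e_{n,k}\le C(n\tau_k)^{1/2}a_{1/\tau_k}\le Ca_n(n\tau_k)^{-\epsilon}.\tag{4.9}$$
Lemma 2.3 then gives $V_i=0$.

(ii) Under (I), apply Lemma 2.3 to $S_n([1/(n\delta_n),\delta_n])/a_n$, with $\delta_n\to0$ sufficiently slowly. It shows that $V_0$ is normal in every cluster.

Conversely, suppose that the variable $V_0$ in (1.3) is $N(0,\sigma_0^2)$. If $c_0=0$, Lemma 4.3 gives $\Xi_0=0$ in every cluster. If $c_0>0$, then $\Xi_0$ has the same law in every cluster. In either case we may cancel its characteristic function near the origin. The centred variable $V_0$ of each cluster then has the characteristic function of $N(0,\sigma_0^2)$ near the origin, and therefore has that law. Lemma 3.3, applied at both ends, gives (I).

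(iii) Under the five conditions, every cluster gives the same limit in (3.3), namely (1.3) plus a fixed constant. This proves sufficiency.

For necessity, note first that the limit laws determine the parameters. The proof of Lemma 4.2 identifies $x^p\nu$. If $c_i=0$, the law $L_i$ is normal. If $c_i>0$, the argument of Claim 3 applies to $V_i+c_i\Theta_i$ and gives the tail (4.1). This tail excludes clusters with $\Xi_i=0$, and it identifies $c_i$ and $\gamma_i$. Parts (i) and (ii), with Lemma 4.3, now give (T), (B), (E) and (I). They also show that $\operatorname{var}V_i=\sigma_i^2$ in every cluster.

It remains to check (V). By (B), $\limsup_ne_{n,k}/a_n\le C\tau_k^{p/2}\nu(I_k)$ for fixed $k$. By (E), the corresponding upper limit over blocks with $2^j\le n\tau_k\le2^{j+1}$ is at most $C(c_0+c_1)2^{-j\rho}$. Both bounds are square summable, so (3.6) holds along the whole sequence. Proposition 3.2(b) and Lemma 2.3 now give (V). □

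## 5. Particular cases, examples and Wasserstein tests of fit

### 5.1. Heavy tails and smooth distributions

**Corollary 5.1.** *Assume* (W) *and* (E), *with $a_n$ regularly varying of index $\rho\in(0,1]$. Suppose either that $\rho>1/2$ or that $F$ is smooth and satisfies (1.2). Then convergence to (1.3) holds with $\nu=0$ and $V_0=V_1=0$.*

*Proof.* Condition (E) gives $\Delta_n(K)=O(a_n)$. If $\rho>1/2$, we have (4.9). Under (1.2), $Q'$ varies by a bounded factor over neighbouring blocks, so $e_{n,k}\le C\Delta_{1/\tau_k}(3)$. In both cases $e_{n,k}\le Ca_n(n\tau_k)^{-\epsilon}$. This implies (T), (I), and the conditions (B) and (V) with zero limits. □

For $w\equiv1$, the second alternative covers Case 4. The first covers every distribution with finite variance such that $\Pr\{|X_1|>x\}$ is regularly varying with index $-\alpha$, $2\le\alpha<4$, and $\Pr\{X_1>x\}/\Pr\{|X_1|>x\}$ converges. Such a distribution may be discrete or singular.

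**Example 5.1.** Let $w\equiv1$ and $Q=Q^*+1_{(1/2,1)}$. Here $Q^*$ is symmetric, satisfies (1.2), and has $Q^*(t)\sim-t^{-1/4}$ at $0$. The tail index is $4$. The conditions of Theorem 4.1 hold with $a_n=\sqrt n$, $p=1$, $\nu=\delta_{1/2}$, $c_0=c_1=1$ and $\sigma_0=\sigma_1=0$. Up to a shift, the limit for $T_n(1)$ is $|B(1/2)|+\Theta_0+\Theta_1$. Thus the restriction $\alpha<4$ cannot be relaxed.

**Example 5.2.** Let $w\equiv1$ and $f(x)=3x^2/2$ on $[-1,1]$, so that $Q(t)=(2t-1)^{1/3}$. Condition (B) holds with $a_n=n^{1/6}$, $p=5/3$ and $\nu=\kappa\delta_{1/2}$, where
$$\kappa=2^{2/3}\int_{\mathbb R}\big((s+1)^{1/3}-s^{1/3}\big)^2ds.$$
The ends are negligible and $b_n(1)/a_n$ converges. Hence $n^{-1/6}T_n(1)\to_d\kappa|B(1/2)|^{5/3}$.

DGU allow measurable weights in Cases 1 and 2. When $F$ is smooth, the block method also applies without (W) and gives explicit constants.

**Proposition 5.2.** *Assume (1.2), and let $w\ge0$ be locally integrable on $(0,1)$ and not almost everywhere zero. Put*
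$$J_k=\int_{I_k}\eta(t,t)w(t)\,dt,\qquad A_n^2=2\iint_{[1/n,1-1/n]^2}\eta^2(s,t)w(s)w(t)\,ds\,dt.$$
*Suppose that $J_k^2=o(\sum_{|l|\le|k|}J_l^2)$ as $|k|\to\infty$, and let $Y_n=\int_{1/n}^{1-1/n}(v_n^2(t)-\eta(t,t))w(t)\,dt$. If $A_n$ is bounded, then $Y_n\to_d\int(B^2-\mathrm EB^2)Q'^2w$. Otherwise $Y_n/A_n\to_dN(0,1)$.*

*Proof.* For $s\in I_k$ and $t\in I_l$ we have $\eta^2(s,t)\asymp2^{-|k-l|}\eta(s,s)\eta(t,t)$. The hypothesis therefore gives $A_n^2\asymp\sum_{n\tau_k\ge1}J_k^2$. For each $K$, it also shows that the blocks with $n\tau_k\le K$ contribute $o_P(A_n)$.

By (2.2) we may use $\tilde v_n$ on the other blocks. Condition (1.2) gives
$$|\tilde v_n^2-Q'^2u_n^2|\le CQ'^2|u_n|^3/(\sqrt n\,d),\qquad\mathrm Eu_n^2(t)=t(1-t)\big(1+O(1/(nd(t)))\big).$$
Replacing the integrand by $Q'^2(u_n^2-\mathrm Eu_n^2)w$ thus costs at most $C\sum_{n\tau_k\ge1}J_k(n\tau_k)^{-1/2}=o(A_n)$ in $L_1$. Lemma 2.3 applies to the new integral with $y_{n,k}=J_k$.

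If $A_n$ is bounded, that lemma controls the ends, and $u_n\to_dB$ finishes the proof. Otherwise $\max_{n\tau_k\ge1}J_k=o(A_n)$. Joint asymptotic normality and bounded moments give
$$\operatorname{cov}(u_n^2(s),u_n^2(t))=2(s\wedge t-st)^2+o(d(s)d(t)),$$
uniformly as $nd(s),nd(t)\to\infty$. Lemma 2.1(ii) bounds this covariance by $C2^{-|k-l|/2}d(s)d(t)$. So the variance of the integral is asymptotic to $A_n^2$, and Lemma 2.3 gives the normal limit. □

The hypothesis on $J_k$ holds in Cases 1–3. Under the end-point conditions of DGU, their arguments make the two outer cells negligible, and we recover the limit laws for $T_n(1)$ in their Theorem 4.6.

### 5.2. All admissible limits with normal $V_i$ occur

**Proposition 5.3.** *Let $w\equiv1$. For every admissible choice of parameters with normal $V_0,V_1$, there are $F$ and $a_n$ giving the limit (1.3). There are also distributions giving a limit with non-normal $V_0$.*

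*Proof.* If $\nu=0$ and $V_0=V_1=0$, use Corollary 5.1 and a smooth distribution with the required tails, the identically zero limit being trivial. Otherwise $p\in[1,2]$. We first treat $c_0=c_1=0$, building $Q$ from short ramps. Put
$$l_j=e^{-\sqrt j},\qquad g_j(t)=l_j^{(p-1)/2}j^{2p-4}\min(t_+/l_j,1),$$
$$E_j(h)=\int_{\mathbb R}(g_j(t+h)-g_j(t))^2dt=l_j^pj^{4p-8}\psi(h/l_j).$$
Here $\psi(x)=x^2-x^3/3$ for $x\le1$, and $\psi(x)=x-1/3$ for $x\ge1$. Let $r=\sum_jE_j$ and $J=\log^2h$.

Comparison with an integral gives $r(h)\sim C_ph^pJ^b$ as $h\downarrow0$. The exponent is $b=-3$ for $p=1$, $b=4p-15/2$ for $1<p<2$, and $b=1$ for $p=2$. Also,
$$\sum_j|E_{j+1}(h)-E_j(h)|=o(r(h)),\qquad\sum_{j\notin[J^{1/4},J^2]}\log(j+2)E_j(h)^{1/2}=o(r(h)^{1/2}).\tag{5.1}$$
The first relation holds because $E_{j+1}/E_j\to1$ uniformly in $h$ and each fixed $E_j$ is $o(r)$. The second follows from $\psi(x)\le x\wedge x^2$. Take $a_n=nr(n^{-1/2})$.

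Let $\nu_m$ be non-zero finite measures with compact supports in $(0,1)$, such that $\|\nu_{m+1}-\nu_m\|\to0$ in total variation. Choose large integers $N_m$ with $N_{m+1}>N_m^8$ and $\log^2N_m\ge\|\nu_m\|$.

For $N_m\le j<N_{m+1}$, put $\theta_j=\|\nu_m\|$. Let $x_j$ be the quantile of $\nu_m/\|\nu_m\|$ whose order is the fractional part of $j\sqrt2$. Move $x_j$ by at most $2j^{-2}$ so that $|x_j-x_i|\ge j^{-3}$ for all $i<j$. Define the bounded non-decreasing function
$$Q(t)=\sum_{j\ge N_1}\theta_j^{1/2}g_j(t-x_j).$$

For $h=n^{-1/2}$, the window $[J^{1/4},J^2]$ meets at most two stages of this construction, say $m=m(n)$ and $m+1$. By (5.1) and Minkowski's inequality, the ramps outside the window contribute $o_P(a_n^{1/2})$ to the $L_2(0,1)$ norm of $v_n$. The ramps inside it are at mutual distances at least $J^{-6}$. This is much larger than $h$ and their lengths, so their contributions add.

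Now hold $m$ fixed and let $n\to\infty$, allowing any choice of the $N$'s for which $m(n)=m$. The sequence $j\sqrt2$ is equidistributed modulo one, uniformly over long intervals of indices. Summation by parts and (5.1) show that every limit of the measure in (B) is $x^p$ times a convex combination of $\nu_m$ and $\nu_{m+1}$. In a representation with $u_n\to B$ uniformly, Lemma 3.1 gives
$$\limsup_n\Big|\frac{T_n(\varphi)}{a_n}-\int\varphi|B|^pd\nu_m\Big|\le\sup|\varphi|\,\sup|B|^p\,\|\nu_{m+1}-\nu_m\|.$$
This is uniform over those choices and over bounded sets of Lipschitz functions $\varphi$. Choosing $N_m$ to grow fast enough therefore ensures that, for Lipschitz $\varphi$,
$$T_n(\varphi)/a_n-\int\varphi|B|^pd\nu_{m(n)}\to0\quad\text{in probability}.\tag{5.2}$$

It remains to choose $\nu_m$. In the coordinate $x=\log(t/(1-t))$, the process $X(x)=B(t)/\sqrt{t(1-t)}$ is a stationary Ornstein–Uhlenbeck process. Hence
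$$u^{-1/2}\int_0^u(|X|^p-\mathrm E|X|^p)\,dx\to_dN(0,\varkappa^2)$$
for some $\varkappa>0$. Write $\lambda(dt)=(t(1-t))^{-1-p/2}dt$, and consider
$$\min\{1,(u-|x|)_+\}\,\nu+\frac{\sigma_01_{\{-3u\le x\le-2u\}}+\sigma_11_{\{2u\le x\le3u\}}}{\varkappa\sqrt u}\,\lambda.$$
This path of measures is continuous in total variation. Let $\nu_m$ be a sufficiently fine discretization of it as $u\to\infty$. The integrals of $|B|^p$ against its three parts are asymptotically independent, so (5.2) gives the required limit for Lipschitz $\varphi$. Propositions 2.4 and 3.2 extend it to all continuous $\varphi$.

Using instead the path $1_{\{-u-1\le x\le-u\}}\lambda$ gives $V_0=\int_0^1(|X|^p-\mathrm E|X|^p)\,dx$. This variable is non-degenerate and bounded below, hence not normal.

Finally, suppose that $c_0+c_1>0$, so that $0<\rho\le1/2$. Add to $Q$ a smooth quantile function $Q^*$ satisfying (1.2) and (E) with the same $a_n$. Its block quantities satisfy $e^*_{n,k}\le Ca_n(n\tau_k)^{-\epsilon}$.

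By Theorem 4.1, $Q$ satisfies (T), (B), (I) and (V). Minkowski's inequality shows that $Q+Q^*$ satisfies (T), (B) and (I), and it satisfies (E) because $Q$ is bounded. By (2.3), the addition changes $S_n([1/(n\delta),\delta])$ in $L_2$ by at most
$$C\sum_k\big\{(\bar e_{n,k}\bar e^*_{n,k})^{1/2}+\bar e^*_{n,k}\big\}=O(a_n\delta^{\epsilon/2}),$$
the sum being over the blocks meeting that interval. So (V) is preserved, and Theorem 4.1(iii) completes the proof. □

### 5.3. Tests of fit to location–scale families

Let $w\equiv1$, and standardize $F$ to have mean zero and variance one. Under the null hypothesis, the Wasserstein test statistic satisfies
$$n\mathcal R_n=\frac{T_n(1)-(\int v_n)^2-(\int v_nQ)^2}{\hat\sigma_n^2},$$
where $\hat\sigma_n^2$ is the sample variance; see DGU, formula (1.6).

**Corollary 5.4.** *Suppose that* (T) *holds, that $a_n\to\infty$, and that $a_n$ is regularly varying with index $\rho<1$. Then $(n\mathcal R_n-T_n(1))/a_n\to0$ in probability. In particular, under the conditions of Theorem 4.1(iii), the centred and normalized test statistic has the limit (1.3) with $\varphi\equiv1$.*

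*Proof.* For every $\rho'\in(\rho,1)$, (T) gives $|Q_i(t)|=O(t^{-\rho'/2})$. With (2.3) and Proposition 3.2, it also gives $T_n(1)=O_P(n^{\rho'})$. The central limit theorem or the Marcinkiewicz–Zygmund law yields
$$m_n:=n^{-1}\sum_{j\le n}X_j^2-1=O_P(n^{-1/2}+n^{\rho'-1}),$$
and the same bound holds for $\hat\sigma_n^2-1$. Moreover,
$$\int v_n=O_P(1),\qquad2\int v_nQ=\sqrt n\,m_n-T_n(1)/\sqrt n.$$
Consequently $n\mathcal R_n-T_n(1)=O_P(1+n^{2\rho'-1})$. Choose $\rho'$ with $2\rho'-1<\rho$. □
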